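\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\pine}{\textsc{pine-gl}}
\newcommand{\pex}{\textsc{pex-gl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}

\begin{document}
\title{The Worst-Case Price of Inexact Minimization\\ for \emph{Primal} Graphical Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \pine{} algorithm of \citet{MA11} solves the Graphical Lasso by cycling through the rows of the precision matrix and giving each row one pass of coordinate descent instead of an exact minimization. We determine how many sweeps it needs, in the worst case, to halve the optimality gap. For large dimension $p$, sample variances at most one, penalty $\lambda\le 1/40$ and initial gap at most $p$, the number is of order $p^3/\lambda^2$. The same holds for any fixed number of inner passes. With exact row minimization the order is $p^2/\lambda$. Thus the factor $p$ that inexactness was designed to save within a sweep can be lost entirely in the number of sweeps. The upper bounds give explicit linear rates from the default initialization. The lower bounds hold at polynomially small tolerances, and for \pine{} the worst case occurs in a single warm-started step along a regularization path.
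\end{abstract}

\noindent\textbf{keywords}\\
Graphical Lasso, inexact block coordinate descent, lower bounds, linear convergence, warm starts

\section{Introduction}

\paragraph{Problem Description}
Given a $p\times p$ matrix $S\succeq0$ and a penalty $\lambda>0$, the Graphical Lasso is the problem
\begin{equation}\label{crit}
\min_{\Theta\succ0}\; g(\Theta):=-\log\det\Theta+\ip{S}{\Theta}+\lambda\sum_{ij}|\theta_{ij}|.
\end{equation}
It has a unique minimizer $\Theta^*$ \citep[Proposition 3.1]{Lu10}. We call $G(\Theta):=g(\Theta)-g(\Theta^*)$ the \emph{gap}, and say that $\Theta$ is \emph{$\eps$-accurate} if $G(\Theta)\le\eps$. Dividing $S$ and $\lambda$ by a common factor only rescales the problem. We therefore assume $s_{ii}\le1$ for all $i$, and call such an $S\succeq0$ \emph{admissible}. We also assume $p\ge2$ and $\lambda\le1$, since otherwise the solution is diagonal.

\paragraph{Context and Background}
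The block coordinate methods of \citet{BGA08} and \citet{FHT08} work on the dual of (\ref{crit}). \citet{MA11} update one row/column of $\Theta$ itself, which keeps the iterates positive definite and produces exact zeros. Their algorithm \pex{} solves each row problem exactly, at a cost they put at $O(p^3)$. Their main proposal, \pine, makes one pass of coordinate descent on the row problem, at a cost of $O(p^2)$. A run of $\kappa$ sweeps through the rows then costs $O(\kappa p^3)$. They report $\kappa$ between 2 and 10 in experiments. Their convergence theorem is asymptotic and gives no bound on $\kappa$.

\paragraph{Motivation}
A cheaper sweep helps only if the number of sweeps does not grow in proportion. One would like to strengthen the convergence theorem to a guarantee that \pine{} needs few sweeps, or at least about as many as \pex. This looks most plausible along a path of penalties, where every run starts close to its solution. We ask what the best such guarantee is.

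\paragraph{Our Approach}
For the upper bounds, we assemble the optimality conditions met during a sweep into an approximate subgradient. We measure it in a norm that involves both the iterate and the solution, and this removes all condition numbers from the estimate.

For the lower bounds, we use the fact that a sweep visits each off-diagonal entry twice, once from each of its rows. We add a correction term to a test function at the first visit and take it away at the second. Suitable corrections make the test function almost constant along the actual nonlinear iteration. This limits the speed of one entry of $\Theta$ that has a long way to travel.

\paragraph{Contributions}
Consider admissible inputs and starting points with gap at most $p$.
\begin{itemize}
\item With a fixed number of inner passes, \pine{} halves the gap in $O(p^3/\lambda^2)$ sweeps. \pex{} does so in $O(p^2/\lambda)$ sweeps (Theorem~\ref{thm:upper}).
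\item For large $p$ and $\lambda\le1/40$, both orders are attained by the cyclic algorithms, at every tolerance $\eps\le(\lambda/p)^{12}$ (Theorems~\ref{thm:pine} and~\ref{thm:pex}).
\item The lower bound for \pine{} applies to every start that is $\eps$-accurate for a certain slightly larger penalty. On that input and from that start, \pex{} needs fewer sweeps by a factor $\Omega(p/\lambda)$.
\end{itemize}

\section{Algorithmic Framework}

\paragraph{Notations}
The matrix norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\ip XY=\operatorname{tr}(X^\top Y)$. For $A\succ0$ we put $\|X\|_A=\|A^{1/2}XA^{1/2}\|_F$. We write $E_{ij}=e_ie_j^\top+e_je_i^\top$. The letter $W$ always denotes the inverse of the corresponding $\Theta$, so that $W^*=(\Theta^*)^{-1}$, and so on. The constants $c,C>0$, and those hidden in $O(\cdot)$, are absolute unless stated otherwise and may change from line to line. Finally,
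\[
D(\Theta,\Theta')=-\log\det\Theta+\log\det\Theta'+\ip{W'}{\Theta-\Theta'}\ \ge 0 .
\]

\paragraph{Description of the Algorithms}
A \emph{sweep} updates rows $1,\dots,p$ in this order. We divide it into \emph{steps}, each of which minimizes $g$ exactly over some entries of the symmetric matrix $\Theta$.

In \pex{} a step minimizes over a whole row/column. A sweep has $K=p$ steps.

In \pine{} the update of row $i$ first eliminates $\theta_{ii}$, leaving an $\ell_1$-penalized quadratic in the rest of the row. It makes $T$ passes of cyclic coordinate descent on this quadratic and then sets $\theta_{ii}$ to its optimal value. The basic algorithm has $T=1$, and \citet{MA11} also allow larger constants. One coordinate minimization of the quadratic amounts to minimizing $g$ jointly over $\theta_{ij}=\theta_{ji}$ and $\theta_{ii}$. We call this \emph{step $(i,j)$}. A pass performs these steps for $j\ne i$ in increasing order, so a sweep has $K=Tp(p-1)$ steps.

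In both algorithms, just after a step in row $i$ that optimizes $\theta_{ij}$,
\begin{equation}\label{kkt}
w_{ij}\in s_{ij}+\lambda\,\partial|\theta_{ij}|,\qquad w_{ii}=s_{ii}+\lambda .
\end{equation}
The default initialization is the diagonal matrix with entries $1/(s_{ii}+\lambda)$. Along a decreasing grid of penalties, each run starts from the output of the previous one.

\subsection{Basic properties of the objective and the steps}

\begin{lemma}\label{lem:basic}
Let $\Theta,\Theta'\succ0$.
\begin{enumerate}
\item[(a)] For any matrix $R$ with columns $r_i$,
\[
\|\Theta^{1/2}R\,\Theta'^{1/2}\|_F^2\le\|\Theta'\|_1\max_i r_i^\top\Theta r_i\le\|\Theta'\|_1\|\Theta\|_1\|R\|_\infty^2 .
\]
Also $\|X\|_1\le\|\Theta\|_1\|X\|_W$ for any $X$.
\item[(b)] $D(\Theta,\Theta')+D(\Theta',\Theta)=\ip{W'-W}{\Theta-\Theta'}=\|W^{1/2}(\Theta-\Theta')W'^{1/2}\|_F^2$.
\item[(c)] If $D(\Theta,\Theta')\le c$, then $\|\Theta-\Theta'\|_{W'}$ and $\|W-W'\|_{\Theta'}$ are at most $2\sqrt{D(\Theta,\Theta')}$.
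\item[(d)] A step from $\Theta$ to $\Theta'$ has $g(\Theta)-g(\Theta')\ge D(\Theta,\Theta')$. Likewise $G(\Theta)\ge D(\Theta,\Theta^*)$.
\item[(e)] $\lambda\|\Theta^*\|_1\le p$ and $\lambda\|\Theta\|_1\le2p+2G(\Theta)$.
\end{enumerate}
\end{lemma}
These elementary facts are verified in Section~\ref{app:basic} of the Appendix.

\section{Convergence analysis}

Our first result bounds the gap by the progress made in the last sweep.

\begin{theorem}[Global linear convergence]\label{thm:upper}
Let $S$ be admissible and $0<\lambda\le1$. Put
\[
H=\frac{p^2}{\lambda}\ \text{ for \pex},\qquad H=\frac{Tp^3}{\lambda}+\frac{p^3}{\lambda^2}\ \text{ for \pine}.
\]
\begin{enumerate}
\item[(a)] If a sweep from a positive definite matrix lowers $g$ by $\Delta$ and ends at $\Theta$, then
\[
\min\{G(\Theta),p\}\le CH\Delta .
\]
\item[(b)] For $0<\eps\le1$, the algorithm reaches an $\eps$-accurate matrix from the default initialization in $O\big(H\log\frac{2p}{\lambda\eps}\big)$ sweeps.
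\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{app:upper}.
\end{proof}

\section{Matching lower bounds}

\subsection{A family of hard problems}\label{sec:family}
Let $\lambda\le1/40$, $\sigma=4\lambda$ and $n=\lfloor(p-4)/8\rfloor$. We name the variables, in sweep order,
\[
1,2,3,4,\quad u_1,\dots,u_n,\quad a_1,\dots,a_{3n},\quad b_1,\dots,b_{3n},\quad v_n,\dots,v_1,
\]
followed by at most seven spare variables. Note that the $v_t$ come in reverse order. Variables $1,\dots,4$ are \emph{hubs} and all others are \emph{leaves}. The leaves $a_k,b_k$ with $n<k\le2n$ form the \emph{core}. The \emph{right} side consists of $2$, $4$, the $b_k$ and the $v_t$. All other variables are on the \emph{left}. A \emph{cross pair} has one variable on each side.

\paragraph{A factor model}
The following unit vectors make a quarter turn, pause, and turn back:
\[
\omega_k=(\cos\phi_k,-\sin\phi_k)^\top,\qquad \phi_k=\tfrac\pi2\min\{k/n,\ 1,\ 3-k/n\},\qquad 0\le k\le3n .
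\]
Thus $\omega_0=\omega_{3n}=(1,0)^\top$. Let $\bar\phi_k=(\phi_{k-1}+\phi_k)/2$, and let $h_k$ be the multiple of $(\sin\bar\phi_k,\cos\bar\phi_k)^\top$ whose entries sum to $1/4$. The addition formulas give scalars $\alpha_k$ with
\begin{equation}\label{turn}
\omega_k-\omega_{k-1}=\alpha_kh_k,\qquad \alpha_k=O(1/n),\qquad h_k^\top\omega_{k-1}=O(1/n).
\end{equation}
In the core, $h_k=\omega_0/4$ and both $\alpha_k$ and $h_k^\top\omega_{k-1}$ are exactly zero.

Give each variable a loading in $\mathbb R^2$. Put $f_1=f_2=\omega_0$, $f_3=f_4=(0,1)^\top$ and $f_{a_k}=f_{b_k}=h_k$. Every other leaf has $f_i=\omega_0/4$. Define $\Sigma$ to be zero on cross pairs and, within each side,
\[
\Sigma_{ij}=f_i^\top f_j+\sigma\,\mathbf 1\{i=j\text{ is a leaf}\}.
\]
Then $1/32\le\Sigma_{ii}\le1$. If $F$ denotes the leaf-by-hub block of $\Sigma$, which is entrywise nonnegative, then
\begin{equation}\label{sigma}
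\Sigma=\begin{pmatrix}I&F^\top\\F&FF^\top+\sigma I\end{pmatrix},\qquad
\Sigma^{-1}=\begin{pmatrix}I+F^\top F/\sigma&-F^\top/\sigma\\-F/\sigma&I/\sigma\end{pmatrix}.
\end{equation}

\paragraph{Coupling the two sides}
Let $\cE$ be a set of cross pairs, called \emph{edges}. Let $Z^0$ have entry $+1$ on the diagonal and between hubs, and $-1$ elsewhere. Obtain $Z$ from $Z^0$ by multiplying the entries on cross pairs outside $\cE$ by $1-p^{-2}$. Set
\begin{equation}\label{instance}
\Theta^*=\Sigma^{-1}+\lambda p^{-4}\sum_{\{i,j\}\in\cE}z_{ij}E_{ij},\qquad S=W^*-\lambda Z .
\end{equation}
Lemma~\ref{lem:local} shows that, for large $p$, this $S$ is admissible and $\Theta^*$ solves (\ref{crit}). We use two edge sets:
\begin{itemize}
\item $\cE_0$ consists of the pairs $\{u_t,v_t\}$, $1\le t\le n$.
\item $\cE_1$ consists of $\cE_0$, the pair $\{1,2\}$, all pairs $\{1,b_k\}$ and $\{a_k,2\}$, and all pairs $\{a_k,b_l\}$ of core leaves.
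\end{itemize}

\subsection{One slow step along a path}

\begin{theorem}[Lower bound for \pine]\label{thm:pine}
There are absolute constants $c,C,p_0$ with the following property. Let $p\ge p_0$ and $0<\lambda\le1/40$, and let $S$ be given by (\ref{instance}) with $\cE=\cE_1$. For every $0<\eps\le(\lambda/p)^{12}$ there is a penalty $\lambda'\in(\lambda,2\lambda)$ such that, whenever $\widetilde\Theta$ is $\eps$-accurate for $(S,\lambda')$:
\begin{enumerate}
\item[(a)] $\widetilde\Theta$ is already $C\eps$-accurate for $(S,\lambda)$;
\item[(b)] started at $\widetilde\Theta$ with $1\le T\le p^{1/3}$ inner passes, \pine{} needs at least $c\,p^3/(T^3\lambda^2)$ sweeps to become $\eps$-accurate for $(S,\lambda)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Section~\ref{app:pine}.
\end{proof}

In particular, the bound applies to the path algorithm on the grid $\{\lambda',\lambda\}$ with tolerance $\eps$, however the first run is initialized.

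The exponent has an informal explanation. Since $\theta^*_{11}$ and $\theta^*_{22}$ are of order $p/\lambda$, a matrix with gap $G$ can have $\theta_{12}$ wrong by about $(p/\lambda)\sqrt G$. A step that gains $\Delta$ moves $\theta_{12}$ by $O(\sqrt\Delta)$, which accounts for $p^2/\lambda^2$ sweeps. Moreover, the rest of a sweep fails to absorb the change in $W$ caused by step $(1,2)$. The slowly turning loadings carry this change past the core and bring it back almost intact, so the next visit finds little to do. The long-run speed of $\theta_{12}$ drops to $O(\sqrt{\Delta/p})$, which costs another factor $p$.

\subsection{Exact minimization}

\begin{theorem}[Lower bound for \pex]\label{thm:pex}
Let $p,\lambda,\eps$ be as in Theorem~\ref{thm:pine}, and let $S$ be given by (\ref{instance}) with $\cE=\cE_0$. There is a $C\eps$-accurate start from which \pex{} needs at least $c\,p^2/\lambda$ sweeps to become $\eps$-accurate.
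\end{theorem}
\begin{proof}
See Section~\ref{app:pex}.
\end{proof}

\section{Computational Complexity}

Let $\kappa^*(p,\lambda)$ be the least number of sweeps that is guaranteed to halve the gap, for every admissible $S$ and every start with gap at most $p$.

\begin{corollary}
For $p\ge p_0$, $0<\lambda\le1/40$ and $T\le p^{1/3}$, with implied constants depending only on $T$,
\[
\kappa^*(p,\lambda)\asymp p^3/\lambda^2\ \text{ for \pine},\qquad \kappa^*(p,\lambda)\asymp p^2/\lambda\ \text{ for \pex}.
\]
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:upper}(a), each sweep divides a gap of at most $p$ by at least $1+1/(CH)$. Conversely, $\lceil\log_2C\rceil\kappa^*$ sweeps reduce a gap of $C\eps$ to $\eps$, so Theorems~\ref{thm:pine} and~\ref{thm:pex} bound $\kappa^*$ from below.
\end{proof}

\paragraph{Cost of \pine}
Fix $T$. With dense rank-one updates of $W$, a sweep takes order $p^3$ operations. Halving the gap therefore takes order $p^6/\lambda^2$ operations in the worst case.

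\paragraph{Cost of \pex}
If an exact row solve is charged $O(p^3)$ operations, as in \citet{MA11}, halving the gap costs $O(p^6/\lambda)$. Under that accounting, inexact minimization brings no worst-case saving. The comparison also holds on a single input: from the starts in Theorem~\ref{thm:pine}, \pex{} becomes $\eps$-accurate in $O(p^2/\lambda)$ sweeps.

\paragraph{The stopping rule}
\pine{} is stopped when a sweep changes the objective only slightly. Theorem~\ref{thm:upper}(a) turns this into a certificate: if $CH\Delta<p$, then the gap is at most $CH\Delta$. For fixed $T$ the factor $H$ cannot be reduced. Indeed, in the run of Theorem~\ref{thm:pine}, order $H$ sweeps share a total decrease of at most $C\eps$ while the gap stays above $\eps$.

\section{Related work}

\citet{MA11} write out their convergence proof for a variant that takes one proximal gradient step per row. Theorem~\ref{thm:upper} treats the coordinate version itself. The algorithms \textsc{p-glasso} and \textsc{dp-glasso} of \citet{MH12} produce the iterates of \pex{} when their subproblems are solved exactly, so our bounds for \pex{} cover them. \citet{Lau26} places primal row updates in a general non-convex block coordinate framework, and \citet{GRRMW12} prove a linear rate for proximal gradient descent on (\ref{crit}). We know of no published matching bounds in $p$ and $\lambda$ for either algorithm studied here.

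Comparing a subgradient with the decrease over one cycle is a standard way to analyze cyclic methods \citep{LT92,BT13}, and the proof of Theorem~\ref{thm:upper} follows this pattern. The additional work lies in handling overlapping non-smooth blocks and in choosing norms that give the sharp orders.

The closest lower bound is due to \citet{SY21}. Using quadratics with equal off-diagonal entries, they show that cyclic coordinate descent in $m$ variables can be slower than its randomized version by a factor of order $m^2$. The edges $\cE_0$ embed such a quadratic in (\ref{crit}), swept forwards and then backwards, so the mechanism behind Theorem~\ref{thm:pex} is theirs. Theorem~\ref{thm:pine} needs a different construction, because by Theorem~\ref{thm:upper} an obstacle that also affects exact row updates cannot give more than $p^2/\lambda$.

Two other ingredients have precedents. It is a familiar fact about Kaczmarz's method that successive projections onto slowly turning hyperplanes rotate a vector with little loss. Our auxiliary sequence in Lemma~\ref{lem:speed} is in the spirit of the variational formulas of \citet{XZ02} for products of projections and of \citet{GL14} for non-reversible Markov chains. We use neither formula in the proofs.

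\section{Conclusion and Remarks}

The asymptotic convergence theorem for \pine{} can be strengthened to a linear rate with halving time $O(p^3/\lambda^2)$. Over admissible inputs this order is the best possible, even for warm starts along a path and for any fixed number of inner passes.

\paragraph{Scope of the lower bounds}
The examples use the cyclic order, warm starts and polynomially small tolerances. We have not optimized the exponent $12$. They are compatible with the small sweep counts observed on typical data. We have not determined the worst case for a single penalty from the default initialization, or at a fixed relative tolerance. The lower bounds do not include the logarithm in Theorem~\ref{thm:upper}(b), and the two sides do not match when $T$ grows with $p$.

\appendix
\section{Appendix: Proofs and Technical Details}

Throughout, the iterates within a sweep are $\Theta_0,\dots,\Theta_K$. Step $\ell$ lowers $g$ by $\Delta_\ell$, and $\Delta=\sum_\ell\Delta_\ell$.

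\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

(a) The squared norm equals $\sum_{ik}\theta'_{ik}\,r_i^\top\Theta r_k$. Apply Cauchy--Schwarz, and then $r^\top\Theta r\le\|\Theta\|_1\|r\|_\infty^2$. For the last claim, $\|X\|_1=\ip{\sgn X}{X}\le\|\sgn X\|_\Theta\|X\|_W$.

(b) Use the definition of $D$ and the identity $W'-W=W(\Theta-\Theta')W'$.

(c) Let $t_i$ be the eigenvalues of $W'\Theta$. Then $D(\Theta,\Theta')=\sum(t_i-1-\log t_i)$, and the two squared norms are $\sum(t_i-1)^2$ and $\sum(1/t_i-1)^2$. A small $D$ forces every $t_i$ close to $1$, where $t-1-\log t\sim(t-1)^2/2$.

(d) There is a subgradient $\Gamma$ of $\|\cdot\|_1$ at $\Theta'$ such that $S+\lambda\Gamma-W'$ vanishes on the optimized entries. Hence
\[
g(\Theta)-g(\Theta')\ge D(\Theta,\Theta')+\ip{S+\lambda\Gamma-W'}{\Theta-\Theta'}=D(\Theta,\Theta').
\]
The second claim is the case in which all entries are optimized.

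(e) Let $L(\Theta)=\ip S\Theta+\lambda\|\Theta\|_1\ge\lambda\|\Theta\|_1$. Optimality along the ray through $\Theta^*$ gives $L(\Theta^*)=p$. Also $g(\Theta^*)\le g(\Theta/2)=g(\Theta)+p\log2-L(\Theta)/2$. \qed

\subsection{Theorem~\ref{thm:upper}: Set up and Proof}\label{app:upper}

Write $\Theta=\Theta_K$ and $G=G(\Theta)$. Since $H\ge pK$, part (a) is immediate if $K\Delta$ exceeds a small absolute constant. Assume that it does not.

\paragraph{Movement within the sweep}
By Lemma~\ref{lem:basic}(c,d),
\[
(1-2\sqrt{\Delta_\ell})\,\Theta_\ell\preceq\Theta_{\ell-1}\preceq(1+2\sqrt{\Delta_\ell})\,\Theta_\ell .
\]
As $\sum_\ell\sqrt{\Delta_\ell}\le\sqrt{K\Delta}$ is small, $\Theta/2\preceq\Theta_\ell\preceq2\Theta$ for all $\ell$. Therefore
\begin{equation}\label{move}
\|\Theta_\ell-\Theta_{\ell-1}\|_W\le4\sqrt{\Delta_\ell},\qquad\|W_\ell-W_{\ell-1}\|_\Theta\le4\sqrt{\Delta_\ell},
\end{equation}
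and (\ref{kkt}) gives $w_{ii}\le2(s_{ii}+\lambda)\le4$. Let $U=W_\ell-W_{\ell'}$ with $|\ell-\ell'|\le m$. Then $\|U\|_\Theta\le4\sqrt{m\Delta}$. Since $\|W^{1/2}e_i\|_2\le2$, it follows that
\begin{equation}\label{drift}
\|U\|_\infty\le16\sqrt{m\Delta},\qquad (Ue_i)^\top\Theta\,(Ue_i)\le64\,m\Delta .
\end{equation}

\paragraph{An approximate subgradient}
Let $\Theta^{(i)}$ be the iterate at the end of row $i$. Define a matrix $V$, not necessarily symmetric, column by column. The $j$th entry of column $i$ is the value of $w_{ij}$ just after the last step in row $i$ that optimizes $\theta_{ij}$. By (\ref{kkt}), $V=S+\lambda\Gamma$ with $\Gamma_{ji}\in\partial|\theta^{(i)}_{ij}|$.

Put $R=V-W$. By (\ref{drift}), $\|R\|_\infty\le16\sqrt{K\Delta}$. The $i$th column of $R$ has the form
\[
r_i=(W^{(i)}-W)e_i+q_i .
\]
For \pex, $q_i=0$. For \pine, each entry of the column is recorded fewer than $p$ steps before the end of the row, so $\|q_i\|_\infty\le16\sqrt{p\Delta}$. Let $\chi=0$ for \pex{} and $\chi=1$ for \pine. Lemma~\ref{lem:basic}(a,e) and (\ref{drift}) give
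\begin{equation}\label{nu}
\nu^2:=\|\Theta^{1/2}R\,\Theta^{*1/2}\|_F^2\le C\,\frac p\lambda\,\big(K+\chi\,p\|\Theta\|_1\big)\Delta .
\end{equation}

Next we bound $\xi:=\lambda\|\Theta\|_1-\lambda\ip\Gamma\Theta$. The diagonal contributes nothing. For $i<j$ we have $\theta_{ij}=\theta_{ij}^{(j)}$, so $\Gamma_{ij}\theta_{ij}=|\theta_{ij}|$. The pair $\{i,j\}$ thus contributes
\[
\lambda(\Gamma_{ij}-\Gamma_{ji})\theta_{ij}\le\lambda(\Gamma_{ij}-\Gamma_{ji})(\theta_{ij}-\theta^{(i)}_{ij})=(R_{ij}-R_{ji})(\theta_{ij}-\theta^{(i)}_{ij}).
\]
The inequality uses $\Gamma_{ji}\theta_{ij}^{(i)}=|\theta_{ij}^{(i)}|$, and the equality uses the symmetry of $S$ and $W$. By Lemma~\ref{lem:basic}(a) and (\ref{move}),
\begin{equation}\label{xi}
\xi\le2\|R\|_\infty\sum_\ell\|\Theta_\ell-\Theta_{\ell-1}\|_1\le C\|\Theta\|_1K\Delta .
\end{equation}

\paragraph{Proof of part (a)}
We have $g(\Theta)=-\log\det\Theta+\ip V\Theta+\xi$. Since $\|\Gamma\|_\infty\le1$, we also have $g(\Theta^*)\ge-\log\det\Theta^*+\ip V{\Theta^*}$. Subtracting gives
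\[
J:=G+D(\Theta^*,\Theta)\le\xi+\ip R{\Theta-\Theta^*}\le\xi+\nu\,\|W^{1/2}(\Theta-\Theta^*)W^{*1/2}\|_F .
\]
By Lemma~\ref{lem:basic}(b,d), the last norm is at most $\sqrt J$. Hence $G\le J\le2\xi+\nu^2$. Inserting (\ref{nu}), (\ref{xi}) and $\|\Theta\|_1\le2(p+G)/\lambda$ yields $G\le C(1+G/p)H\Delta$. This proves (a), because $G/(1+G/p)\ge\frac12\min\{G,p\}$.

\paragraph{Proof of part (b)}
The default initialization has objective value at most $p\log2+p$. Moreover $g(\Theta^*)\ge-\log\det\Theta^*+\lambda\operatorname{tr}\Theta^*\ge p\log\lambda+p$. So the initial gap is at most $p\log(2/\lambda)$. By (a), a sweep that ends with gap above $p$ gains at least $p/(CH)$. Once the gap is at most $p$, each sweep divides it by at least $1+1/(CH)$. Adding the lengths of the two phases proves (b). \qed

\subsection{Set up for the lower bounds}

From now on we use the notation of Section~\ref{sec:family}, and $p$ exceeds a sufficiently large absolute constant. We record three estimates. For any matrix $X$ and scalars $r_t$,
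\begin{equation}\label{norms}
\|X\|_\Sigma\le\|X\|_1,\qquad\|\Sigma^{-1}\|_1\le\frac{Cp}\lambda,\qquad\Big\|\sum_tr_tE_{u_tv_t}\Big\|_{\Sigma^{-1}}^2=\frac2{\sigma^2}\sum_tr_t^2 .
\end{equation}
The first holds because $\Sigma_{ii}\le1$, and the other two follow from (\ref{sigma}). Let
\[
\cN=\{\Theta\succ0:\ G(\Theta)\le\lambda^4p^{-11}\}.
\]
Since steps never increase $g$, a run that starts in $\cN$ stays there.

\begin{lemma}\label{lem:local}
For any edge set $\cE$, the matrix $S$ in (\ref{instance}) is admissible and $\Theta^*$ solves (\ref{crit}). For $\Theta,\Theta'\in\cN$ the following hold, with $G=G(\Theta)$.
\begin{enumerate}
\item[(a)] $\|\Theta-\Theta^*\|_\Sigma\le C\sqrt G$, $\ \|W-W^*\|_\infty\le C\sqrt G$, and $\|\Theta-\Theta^*\|_1\le C(p/\lambda)\sqrt G$.
\item[(b)] On edges, $\sgn\theta_{ij}=z_{ij}$. On cross pairs outside $\cE$, $|w_{ij}-s_{ij}|<\lambda$.
\item[(c)] For every matrix $Y$,
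\[
\big|\ip Y{W'-W}+\ip{\Sigma Y\Sigma}{\Theta'-\Theta}\big|\le Cp^{-2}\|Y\|_\Sigma\|\Theta'-\Theta\|_\Sigma .
\]
\item[(d)] If a step from $\Theta$ has increment $X$ and gains $\delta$, then $\|X\|_\Sigma\le C\sqrt\delta$. If $X$ vanishes on all cross pairs except $\{i,j\}$, then $|x_{ij}|\le C\sqrt\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $x\in\mathbb R^p$, let $y\in\mathbb R^4$ consist of the two sums $\sum_ix_if_i$, taken over the left and over the right side. Then $x^\top\Sigma x=\|y\|_2^2+\sigma\|x_{\rm leaves}\|_2^2$. Let $A$ and $B$ be the sums of the hub and of the leaf coordinates of $x$. The entries of $y$ sum to $m=A+B/4$, and $m^2\le4\|y\|_2^2$. Hence
\[
x^\top Z^0x-2\|x_{\rm leaves}\|_2^2=A^2-2AB-B^2=m^2-\tfrac52mB-\tfrac7{16}B^2\le\tfrac{32}7m^2\le20\|y\|_2^2 .
\]
As $\lambda\le1/40$ and $\sigma=4\lambda$, this gives $\lambda Z^0\preceq\Sigma/2$.

By (\ref{norms}), $\|\Theta^*-\Sigma^{-1}\|_\Sigma\le\lambda p^{-2}$. So $\Theta^*\succ0$ and
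\begin{equation}\label{close}
(1-2\lambda p^{-2})\Sigma\preceq W^*\preceq(1+2\lambda p^{-2})\Sigma .
\end{equation}
Lemma~\ref{lem:basic}(a) and (\ref{norms}) give $\|\lambda(Z-Z^0)\|_{\Sigma^{-1}}\le C/p$. Thus $S\succeq(\frac12-\frac Cp)\Sigma\succ0$. Also $s_{ii}=w^*_{ii}-\lambda\le1$. The signs in (\ref{sigma}) show that $Z$ is a subgradient of $\|\cdot\|_1$ at $\Theta^*$. Since $W^*=S+\lambda Z$, the matrix $\Theta^*$ is optimal.

(a) By Lemma~\ref{lem:basic}(c,d) and (\ref{close}), both $\|\Theta-\Theta^*\|_\Sigma$ and $\|W-W^*\|_{\Sigma^{-1}}$ are $O(\sqrt G)$. The other two bounds follow from $\Sigma_{ii}\le1$, Lemma~\ref{lem:basic}(a) and (\ref{norms}).

(b) On an edge, $|\theta_{ij}-\theta_{ij}^*|\le C\lambda p^{-9/2}<|\theta_{ij}^*|$. On any other cross pair, $|w_{ij}-s_{ij}|\le\lambda(1-p^{-2})+C\lambda^2p^{-11/2}<\lambda$.

(c) Both $\Sigma^{-1/2}W\Sigma^{-1/2}$ and $\Sigma^{-1/2}W'\Sigma^{-1/2}$ are within $O(p^{-2})$ of $I$ in spectral norm. Substitute this in $W'-W=-W(\Theta'-\Theta)W'$.

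(d) The first claim follows from Lemma~\ref{lem:basic}(c,d) and the spectral bound just stated. Since $\Sigma$ vanishes on cross pairs, the cross part of $X$ is orthogonal to the rest of $X$ in the inner product of $\|\cdot\|_\Sigma$. Therefore $\|X\|_\Sigma^2\ge2\Sigma_{ii}\Sigma_{jj}x_{ij}^2\ge c\,x_{ij}^2$.
\end{proof}

Combining part (b) with (\ref{kkt}), we see that inside $\cN$ a step that optimizes a cross pair $\{i,j\}$ leaves
\begin{equation}\label{after}
w_{ij}=w_{ij}^*\ \text{ if }\{i,j\}\in\cE,\qquad\theta_{ij}=0\ \text{ otherwise.}
\end{equation}
Call $\Theta\in\cN$ \emph{clean} if it vanishes on all cross pairs outside $\cE$. By (\ref{after}), steps preserve cleanness, and one sweep makes any matrix in $\cN$ clean.

The next lemma is the main tool. It applies when each step optimizes at most one edge. This is true for \pine{} with any $\cE$, and for \pex{} with $\cE_0$.

\begin{lemma}[An almost conserved quantity]\label{lem:speed}
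Let $R,Y_0,\dots,Y_K$ be symmetric matrices supported on cross pairs, with $Y_K=Y_0$. If step $\ell$ optimizes the edge $\{i,j\}$, suppose that $Y_\ell-Y_{\ell-1}$ is a multiple of $E_{ij}$, and put
\[
\mu_\ell=(R-\Sigma Y_{\ell-1}\Sigma)_{ij}.
\]
If it optimizes no edge, suppose that $Y_\ell=Y_{\ell-1}$, and put $\mu_\ell=0$. Define
\[
\Phi(\Theta)=\ip R{\Theta-\Theta^*}+\ip{Y_0}{W-W^*}.
\]
Then $\kappa$ sweeps from a clean matrix with gap $G$ change $\Phi$ by at most
\[
C\Big(\|\mu\|_2+p^{-2}\sqrt K\max_\ell\|Y_\ell\|_1\Big)\sqrt{\kappa G}.
\]
\end{lemma}

\begin{proof}
Within one sweep let $\Phi_\ell=\ip R{\Theta_\ell-\Theta^*}+\ip{Y_\ell}{W_\ell-W^*}$. This agrees with $\Phi(\Theta_\ell)$ at $\ell=0$ and $\ell=K$. Let $X_\ell=\Theta_\ell-\Theta_{\ell-1}$. By (\ref{after}), $\ip{Y_\ell-Y_{\ell-1}}{W_\ell-W^*}=0$. Lemma~\ref{lem:local}(c,d) and (\ref{norms}) then give
\begin{align*}
\Phi_\ell-\Phi_{\ell-1}&=\ip R{X_\ell}+\ip{Y_{\ell-1}}{W_\ell-W_{\ell-1}}\\
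&=\ip{R-\Sigma Y_{\ell-1}\Sigma}{X_\ell}+O\big(p^{-2}\|Y_{\ell-1}\|_1\sqrt{\Delta_\ell}\big).
\end{align*}
The matrix $R-\Sigma Y_{\ell-1}\Sigma$ is supported on cross pairs. The iterates are clean, so the only cross pair on which $X_\ell$ can be nonzero is the optimized edge. By Lemma~\ref{lem:local}(d), the last inner product is $O(|\mu_\ell|\sqrt{\Delta_\ell})$. Sum over all steps of all $\kappa$ sweeps and apply Cauchy--Schwarz. The gains add up to at most $G$, which gives the claim.
\end{proof}

\subsection{Theorem~\ref{thm:pine}: Set up and Proof}\label{app:pine}

Here $\cE=\cE_1$. We show first that $\theta_{12}$ moves slowly, and then that a change of penalty requires it to move far.

\begin{lemma}\label{lem:slow}
Starting from a matrix in $\cN$ with gap $G$, $\kappa$ sweeps of \pine{} change $\theta_{12}$ by at most
\[
C\sqrt G\,\Big(T\sqrt p/\lambda+\sqrt{\kappa T^3/p}\Big).
\]
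\end{lemma}

\begin{proof}
The first sweep changes $\theta_{12}$ in only $2T$ steps, so by Lemma~\ref{lem:local}(d) it moves this entry by $O(\sqrt{TG})$. We may therefore assume that the start is clean, and apply Lemma~\ref{lem:speed}.

Call an edge \emph{pendant} if it contains a leaf outside the core. Such a leaf lies on no other edge, and there are $5n$ pendant edges. Our matrices $Y$ will be supported on $\{1,2\}$ and the pendant edges. For such a $Y$ define the $2\times2$ matrix
\[
M=\sum_{i\text{ left},\ j\text{ right}}y_{ij}f_if_j^\top .
\]
Let $\{i,j\}$ be an edge with $i$ on the left. By the definition of $\Sigma$, the entry $(\Sigma Y\Sigma)_{ij}$ equals $f_i^\top Mf_j$ plus terms containing $\sigma$. These terms involve only row $i$ of $Y$, if $i$ is a leaf, and column $j$, if $j$ is a leaf. Hence
\begin{equation}\label{resid}
(\Sigma Y\Sigma)_{ij}=f_i^\top Mf_j+
\begin{cases}O(|y_{ij}|)&\text{on pendant edges,}\\0&\text{on all other edges.}\end{cases}
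\end{equation}

Put $\rho_t=1-t(T+1)/n$ and $\beta=16(T+1)/n$, and take
\[
R=E_{12}+\frac1{16}\sum_{t=1}^n\rho_tE_{u_tv_t},\qquad Y_0=E_{12}.
\]
The sequence $Y_\ell$ changes only at the following steps, listed in sweep order.
\[
\begin{array}{|l|l|l|}\hline
\text{step}&\text{added to }Y&M\text{ before the step}\\\hline
(1,b_k),\text{ every pass}&\alpha_kE_{1b_k}&\omega_0\omega_{k-1}^\top\\
(2,a_k),\text{ every pass}&\alpha_kE_{a_k2}&\omega_{k-1}\omega_0^\top\\
(u_t,v_t),\text{ last pass}&-\beta E_{u_tv_t}&\rho_{t-1}\,\omega_0\omega_0^\top\\
(a_k,2),\text{ last pass}&-T\alpha_kE_{a_k2}&-T\omega_{k-1}\omega_0^\top\\
(b_k,1),\text{ last pass}&-T\alpha_kE_{1b_k}&-T\omega_0\omega_{k-1}^\top\\
(v_t,u_t),\text{ last pass}&\beta E_{u_tv_t}&\rho_t\,\omega_0\omega_0^\top\\\hline
\end{array}
\]
The last column follows by induction from (\ref{turn}), using $\omega_{3n}=\omega_0$, $\rho_0=1$, $\rho_n=-T$ and the reversed order of the $v_t$. The additions on each edge cancel, so $Y_K=Y_0$. Since $\alpha_k=0$ in the core, only pendant entries change. They are always $O(T/n)$, so $\|Y_\ell\|_1=O(T)$.

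We now evaluate $\mu_\ell$ by (\ref{resid}). There are three cases.
\begin{itemize}
\item \emph{The edge $\{1,2\}$.} At steps $(1,2)$ and $(2,1)$ we have $M=\omega_0\omega_0^\top$. So $f_1^\top Mf_2=1=R_{12}$, and $\mu_\ell=0$.
\item \emph{Edges containing a core leaf.} Here $R_{ij}=0$. At step $(2,a_k)$, and throughout row $a_k$, the matrix $M$ is a multiple of $\omega_{k-1}\omega_0^\top$. For a core index $k$ this gives $f_{a_k}^\top M=0$. In the same way $Mf_{b_k}=0$ at step $(1,b_k)$ and throughout row $b_k$. So again $\mu_\ell=0$.
\item \emph{Pendant edges.} On $\{1,b_k\}$ and $\{a_k,2\}$ we have $R_{ij}=0$, and $f_i^\top Mf_j=O(T/n)$ at every visit by (\ref{turn}). On $\{u_t,v_t\}$ we have $R_{ij}=\rho_t/16$, while $f_i^\top Mf_j$ is $\rho_{t-1}/16$ or $\rho_t/16$. So $\mu_\ell=O(T/n)$.
\end{itemize}
A sweep makes $10nT$ visits to pendant edges. Thus $\|\mu\|_2^2=O(T^3/p)$. Also $p^{-2}\sqrt K\max_\ell\|Y_\ell\|_1=O(T^{3/2}/p)$. By Lemma~\ref{lem:speed}, $\Phi$ changes by $O(\sqrt{\kappa GT^3/p})$.

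Finally, $|\rho_t|\le T$. So (\ref{norms}) and Lemma~\ref{lem:local}(a) show that, along the run,
\[
\Phi(\Theta)=2(\theta_{12}-\theta_{12}^*)+O\big(T\sqrt{pG}/\lambda\big).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:far}
Let $\gamma>0$ satisfy $\gamma^2\le\lambda^4p^{-11}$, and put $\tau=\gamma\lambda/p$. Let $\Theta'$ be the solution for the penalty $\lambda'=\lambda+\tau$. Then, with $G$ denoting the gap for $\lambda$ and $c_1>0$ an absolute constant,
\[
G(\Theta')\le\gamma^2,\qquad\theta'_{12}-\theta^*_{12}\ge c_1\gamma p/\lambda .
\]
\end{lemma}

\begin{proof}
Write $X=\Theta'-\Theta^*$ and $W'=S+\lambda'Z'$, where $Z'$ is a subgradient of $\|\cdot\|_1$ at $\Theta'$. Let $J=\ip{W^*-W'}X$. Monotonicity of subgradients gives $\ip{Z-Z'}X\le0$. By Lemma~\ref{lem:basic}(a,b,e),
\[
J\le-\tau\ip ZX\le\tau\sqrt{\|\Theta'\|_1\|\Theta^*\|_1}\,\sqrt J\le\gamma\sqrt J .
\]
So $J\le\gamma^2$ and $-\tau\ip ZX\le\gamma^2$. Since $\Theta'$ is optimal for $\lambda'$,
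\[
G(\Theta')\le\tau(\|\Theta^*\|_1-\|\Theta'\|_1)\le-\tau\ip ZX\le\gamma^2 .
\]
Thus $\Theta'\in\cN$ and $\|X\|_\Sigma\le C\gamma$. By Lemma~\ref{lem:local}(b) and the optimality conditions for $\lambda'$, the matrix $\Theta'$ is clean and $W'-W^*=\tau Z$ on every edge.

Let $Q$ be the sum of $x_{a_kb_l}$ over all core indices $k,l$. Define
\[
d_a=\sum_{n<k\le2n}\big(e_{a_k}-\tfrac14e_1\big),\qquad d_b=\sum_{n<k\le2n}\big(e_{b_k}-\tfrac14e_2\big).
\]
Then $\Sigma d_a=\sigma\sum_{n<k\le2n}e_{a_k}$ and $d_a^\top\Sigma d_a=n\sigma$, and similarly for $d_b$. The matrix $d_ad_b^\top$ is supported on edges, so
\[
d_a^\top(W'-W^*)d_b=\tau n^2\big(-1+\tfrac14+\tfrac14+\tfrac1{16}\big)=-\tfrac7{16}\tau n^2 .
\]
By Lemma~\ref{lem:local}(c) with $Y=d_ad_b^\top$, the left side also equals $-\sigma^2Q+O(p^{-2}n\sigma\gamma)$. Hence
\begin{equation}\label{Q}
Q=\frac{7\tau n^2}{16\sigma^2}+O(\gamma/\lambda)\ge c\,\gamma p/\lambda .
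\end{equation}

It remains to compare $Q$ with $x_{12}$. For $i=1,2$ write $e_i=\Sigma e_i-\psi_i$, where $\psi_i$ is supported on the leaves on the same side as hub $i$. By (\ref{sigma}), $\|\Sigma^{-1/2}\psi_i\|_2^2=\|\psi_i\|_2^2/\sigma\le p/\sigma$, whereas $\|\Sigma^{-1/2}\Sigma e_i\|_2=1$. Expanding $e_1^\top Xe_2$ therefore gives
\[
x_{12}=\psi_1^\top X\psi_2+O\big(\gamma\sqrt{p/\lambda}\big)=\frac1{16}\Big(Q+\sum_tx_{u_tv_t}\Big)+O\big(\gamma\sqrt{p/\lambda}\big).
\]
The second equality holds because $\Theta'$ and $\Theta^*$ are clean. By (\ref{norms}), $\sum_tx_{u_tv_t}=O(\gamma\sqrt p/\lambda)$. For large $p$ the term (\ref{Q}) dominates, which proves the lemma.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:pine}, part (a)}
Put $\gamma=C_1\sqrt\eps$. The absolute constant $C_1$ is chosen large first, and $p_0$ afterwards. Then $2\gamma^2\le\lambda^4p^{-11}$. Take $\lambda'$, $\tau$ and $\Theta'$ from Lemma~\ref{lem:far}. If $\widetilde\Theta$ is $\eps$-accurate for $\lambda'$, then Lemma~\ref{lem:basic}, applied to that penalty, gives
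\begin{equation}\label{start}
\|\widetilde\Theta-\Theta'\|_1\le2(p/\lambda)\sqrt\eps .
\end{equation}
The objectives for $\lambda$ and $\lambda'$ differ by $\tau\|\cdot\|_1$. Hence
\[
G(\widetilde\Theta)\le\eps+G(\Theta')+\tau\|\widetilde\Theta-\Theta'\|_1\le\eps+\gamma^2+2\gamma\sqrt\eps\le2\gamma^2 .
\]
This proves (a), and shows that $\widetilde\Theta\in\cN$.

\paragraph{Proof of Theorem~\ref{thm:pine}, part (b)}
Suppose that the iterate after $\kappa$ sweeps is $\eps$-accurate. By Lemma~\ref{lem:local}(a), it has $|\theta_{12}-\theta_{12}^*|\le C(p/\lambda)\sqrt\eps$. By Lemma~\ref{lem:far} and (\ref{start}), the entry $\theta_{12}$ has then moved by at least $c_1\gamma p/(2\lambda)$, provided $C_1$ is large. Lemma~\ref{lem:slow} gives
\[
\frac{c_1p}{2\lambda}\le C\Big(\frac{T\sqrt p}\lambda+\sqrt{\kappa T^3/p}\Big).
\]
Since $T\sqrt p\le p^{5/6}$, the first term on the right can be absorbed on the left for large $p$. Therefore $\kappa\ge c\,p^3/(T^3\lambda^2)$. \qed

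\subsection{Proof of Theorem~\ref{thm:pex}}\label{app:pex}

Here $\cE=\cE_0$. Put $r_t=(t-\frac{n+1}2)/n$, so that $\sum_tr_t=0$ and $\sum_tr_t^2\asymp p$. Take $R=\sum_tr_tE_{u_tv_t}$ and $Y_0=-8E_{12}$. Add $(256/n)E_{u_tv_t}$ to $Y$ at row $u_t$, and subtract it at row $v_t$. By the computation (\ref{resid}), just before either of these rows,
\[
(\Sigma Y\Sigma)_{u_tv_t}=-\tfrac12+t/n+O(1/n)=r_t+O(1/n).
\]
So $\|\mu\|_2=O(p^{-1/2})$ and $\|Y_\ell\|_1=O(1)$. By Lemma~\ref{lem:local}(a), $\ip{Y_0}{W-W^*}=O(\sqrt{G(\Theta)})$ on $\cN$. Lemma~\ref{lem:speed} now shows that $\kappa$ sweeps from a clean matrix with gap $G$ change $\ip R\Theta$ by at most
\begin{equation}\label{pexspeed}
C\sqrt G\,\big(1+\sqrt{\kappa/p}\big).
\end{equation}

For any scalars $x_t$, the definition of $\Sigma$ gives
\begin{equation}\label{equi}
\Big\|\sum_tx_tE_{u_tv_t}\Big\|_\Sigma^2=\frac1{128}\Big(\sum_tx_t\Big)^2+\Big(\frac\sigma4+2\sigma^2\Big)\sum_tx_t^2 .
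\end{equation}
In particular $\|R\|_\Sigma^2\asymp\lambda p$. Let $\gamma=C_1\sqrt\eps$ with $C_1$ a large absolute constant, and start from
\[
\widetilde\Theta=\Theta^*+\gamma R/\|R\|_\Sigma .
\]
For large $p$ this matrix is positive definite and has the same signs as $\Theta^*$. Hence $G(\widetilde\Theta)=D(\widetilde\Theta,\Theta^*)\le2\gamma^2$, by (\ref{close}) and the inequality $t-1-\log t\le(t-1)^2$ for $t\ge\frac12$. So $\widetilde\Theta$ is clean, and
\[
\ip R{\widetilde\Theta-\Theta^*}=\frac{2\gamma\sum_tr_t^2}{\|R\|_\Sigma}\ge c\,\gamma\sqrt{p/\lambda}.
\]

Now let $\Theta$ be an $\eps$-accurate iterate. It is clean, so the cross part of $\Theta-\Theta^*$ has the form in (\ref{equi}). By Lemma~\ref{lem:local}(a), its coefficients satisfy $\lambda\sum_tx_t^2\le C\eps$. Thus $|\ip R{\Theta-\Theta^*}|\le C\sqrt{\eps p/\lambda}$. For large $C_1$, the quantity $\ip R\Theta$ must therefore have changed by at least $c\gamma\sqrt{p/\lambda}$. Comparing with (\ref{pexspeed}) gives $\kappa\ge c\,p^2/\lambda$. \qed

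\end{document}
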